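\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bag}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\title{Exact Sparse Elimination over the Rationals\\ via Compressed Schur Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric elimination on an $n\times n$ matrix of treewidth $\tau$ takes $O(n\tau^{\omega-1})$ field operations, where $\omega$ is the exponent of matrix multiplication.
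Over the rationals, however, the operands grow to length proportional to $n$.
We show that this growth need only cost polylogarithmic factors.
Given a symmetric matrix with $\ell$-bit integer entries and a tree decomposition of width $\tau$, our Las Vegas algorithm computes the permutation and the exact factor $D$ of an LDL factorization, and hence the rank, determinant, and inertia, in expected $\tO(n\tau^{\omega-1}\ell)$ \emph{bit} operations.
The matrix may be indefinite or singular; the factor $L$ is not formed.
The same bound holds for the determinant of an unsymmetric matrix and for any $\tau$ entries of the solution of a nonsingular system.
As a consequence, the spanning trees and the perfect matchings of an $n$-vertex planar graph can be counted exactly in expected $O(n^{1.686})$ bit operations.
To our knowledge, these are the first subquadratic bounds.
The main tool is an algorithm that rewrites a Schur complement with long rational entries as the Schur complement of a slightly larger matrix with short integer entries.
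\end{abstract}

\section{Introduction}

The bit complexity of Gaussian elimination was first bounded by Edmonds~\cite{edmonds} in 1967 and Bareiss~\cite{bareiss} in 1968.
Every intermediate entry is a ratio of minors, so for an $n\times n$ matrix of $\ell$-bit integers it has $\tO(n\ell)$ bits.
Exact elimination over $\Q$ is therefore about $n$ times as expensive as elimination over a small finite field.
For dense matrices, a long line of work~\cite{dixon,egv,kv} reduced this overhead, until Storjohann~\cite{sto05} removed it in 2005 by computing determinants and solving linear systems in expected $\tO(n^\omega\ell)$ bit operations.
Birmpilis, Labahn, and Storjohann~\cite{bls} later obtained the Smith form and its multipliers at the same cost.

For sparse matrices, the number of field operations is well understood.
Nested dissection takes $O(n^{\omega/2})$ operations on planar graphs~\cite{lrt,yuster,ay}.
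Fomin et al.~\cite{fomin} and F\"urer, Hoppen, and Trevisan~\cite{fht} gave elimination algorithms for matrices of treewidth $\tau$ that allow for vanishing pivots.
Solomonik~\cite{sol} showed that an implicit LDL factorization of any symmetric matrix of treewidth $\tau$, over any field, takes $O(n\tau^{\omega-1})$ operations.

Many uses of sparse determinants and inertia require exact answers over $\Q$.
Examples are the counting formulas of Kirchhoff and Kasteleyn, the multiplicity of a graph eigenvalue, and the signature of a knot.
In these settings the overhead of long operands remains.
Combining the algorithm of~\cite{sol} with Chinese remaindering gives the determinant in $\tO(n^2\tau^{\omega-1}\ell)$ bit operations.
Working with exact fractions on a balanced tree decomposition gives $\tO(n\tau^{\omega}\ell)$, since only the fronts near the root have long entries.
For planar graphs both bounds are $\tO(n^{1+\omega/2})$, which is the bit cost of the standard nested dissection approach~\cite{wilson,yuster,ay}.
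Methods based on lifting~\cite{dixon,egv} compute a solution vector, which may itself occupy order $n^2$ bits.
We are not aware of an earlier subquadratic algorithm for planar integer determinants, even under the assumption $\omega=2$.
In this paper we compute the exact pivots of sparse LDL with a number of bit operations that matches, up to polylogarithmic factors, the operation count of~\cite{sol} times the length $\ell$ of an input entry.

The main obstacle is that a single front may be too large to write down.
Near the root of the tree it has about $\tau^2$ entries of about $n\ell$ bits each, and $n\tau^2\ell$ already exceeds our budget.
However, all minors of the front, of all orders, have a common denominator of $\tO(n\ell)$ bits and numerators of the same length.
We prove that such a matrix is the Schur complement of an \emph{integer} matrix of order $O(\tau)$ whose entries have only $\tO(n\ell/\tau)$ bits.
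Assembly and elimination are trivial in this representation, but they increase its order.
Our main tool restores the order in matrix multiplication time, without ever forming the front.

For polynomial matrices, short descriptions of this kind can be read off from minimal kernel bases~\cite{zls}.
The integer counterpart of a minimal basis is a reduced lattice basis, for which we know no comparably fast algorithm.
We use instead an integer analogue of the state-space realizations of linear systems theory~\cite{kailath}.
We build it from the outer product adjoint formula of~\cite{sto15,bls}, splitting long numbers into digits in the spirit of partial linearization~\cite{gssv,bls}.
Singular fronts are handled by the delayed eliminations and vertex peeling of~\cite{sol}.
Peeling suits exact arithmetic because it only deletes a row and a column, so the minors of every front remain ratios of minors of the input.

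Section~\ref{sec:bg} fixes notation and states the dense results that we use.
The remaining sections contain our contributions:
\begin{itemize}
\item in Section~\ref{sec:compress}, we give the compression algorithm for Schur complements;
\item in Section~\ref{sec:dense}, we compute the exact pivots of a dense symmetric matrix given in compressed form;
\item in Section~\ref{sec:sparse}, we prove our main result, Theorem~\ref{thm:main}: given a tree decomposition of width $\tau$, the permutation and the factor $D$ of an LDL factorization of a symmetric integer matrix can be computed in expected $\tO(n\tau^{\omega-1}\ell)$ bit operations; we extend the bound to unsymmetric determinants and to $\tau$ entries of the solution of a nonsingular system;
\item in Section~\ref{sec:apps}, we deduce subquadratic exact algorithms for planar graphs, knots, and three-dimensional grids, and we improve on binary splitting for linear recurrences by a factor of the order of the recurrence, up to polylogarithmic factors.
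\end{itemize}
All of our algorithms are of Las Vegas type: the output is always correct, and the bounds are on expected cost.

\section{Background}
\label{sec:bg}

\subsection{Notation and Cost Model}

We fix $2<\omega\le 3$ such that $k\times k$ matrices over a commutative ring can be multiplied with $O(k^\omega)$ operations.
Numerical exponents use $\omega<2.372$~\cite{alman}.
Costs are bit operations on a random access machine, and $\tO$ hides factors polylogarithmic in the dimensions and bit lengths involved.
Logarithms are to base two unless a base is shown.
An integer has $\ell$ bits if its absolute value is less than $2^\ell$, where $\ell\ge1$.
We use freely that integer multiplication, division, gcd, square root, reduction modulo many primes, and Chinese remaindering have softly linear cost~\cite{mca}.

We write $A[R,C]$ for the submatrix with rows $R$ and columns $C$, and $A[J]$ for $A[J,J]$.
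If $A[J]$ is nonsingular, $A/J$ is the Schur complement of $A[J]$ in $A$.
The empty matrix is nonsingular with determinant $1$.
For $R$ and $C$ disjoint from $J$,
\begin{equation}
\rank A[J\cup R,J\cup C]=|J|+\rank\,(A/J)[R,C],
\label{eq:rank}
\end{equation}
and when $|R|=|C|$ we have $\det A[J\cup R,J\cup C]=\pm\det A[J]\cdot\det\,(A/J)[R,C]$.
Let $\mu(A)\ge1$ be the largest absolute value of a minor of $A$, including the empty minor.
The determinant identity gives
\begin{equation}
|\det A[J]|\;\mu(A/J)\le\mu(A).
\label{eq:minors}
\end{equation}
We also use the quotient formula $(A/J)/J'=A/(J\cup J')$.

\subsection{Pivot Sequences and LDL Decomposition}
\label{sec:pivots}

A \emph{pivot sequence} of a symmetric matrix $A$ is a list of disjoint index sets $Q_1,\dots,Q_q$, each of size one or two, such that $A[Q_1\cup\dots\cup Q_i]$ is nonsingular for every $i$.
Its \emph{pivots} are the matrices
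\[
\Delta_i=A[Q_1\cup\dots\cup Q_i]\,/\,(Q_1\cup\dots\cup Q_{i-1}).
\]
The sequence is \emph{complete} if $\sum_i|Q_i|=\rank A$.
A complete sequence determines a reduced factorization
\[
P^TAP=LDL^T,\qquad D=\diag(\Delta_1,\dots,\Delta_q),
\]
where the permutation $P$ lists $Q_1,\dots,Q_q$ first and $L$ is unit lower trapezoidal.
A $2\times2$ pivot with a nonzero diagonal entry splits into two $1\times1$ pivots, so the $2\times 2$ blocks can be made anti-diagonal, as in~\cite{sol}, with $O(1)$ operations per block.
By Sylvester's law of inertia, a rational symmetric $A$ has as many positive and negative eigenvalues as $D$.
If $A$ is nonsingular, then $\det A=\det D$.

For a dense $k\times k$ matrix over $\F_p$, a row basis~\cite{imh} and, in the symmetric case, a complete pivot sequence~\cite{dp,sol} can be found with $O(k^\omega)$ field operations.

\subsection{Dense Integer Matrices}

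We rely on three known results.

\begin{theorem}
\label{thm:known}
Let $K$ be a matrix of $\lambda$-bit integers with at most $N$ rows and at most $N$ columns.
Each of the following can be computed by a Las Vegas algorithm in expected $\tO(N^\omega\lambda)$ bit operations.
\begin{enumerate}
\item[(a)] \textup{(Storjohann~\cite{sto05})} The vector $K^{-1}b$, for nonsingular $K$ and a vector $b$ of $\lambda$-bit integers.
\item[(b)] \textup{(Storjohann~\cite{sto09})} The rank of $K$.
\item[(c)] \textup{(Birmpilis, Labahn, and Storjohann~\cite{bls})} For nonsingular $K$ of order $N$, the invariant factors $s_1,\dots,s_N$ of $K$, together with vectors $v_i,w_i\in\{0,\dots,s_i-1\}^N$ such that
\begin{equation}
K^{-1}-\sum_{i=1}^N\frac{v_iw_i^T}{s_i}\in\Z^{N\times N}.
\label{eq:opa}
\end{equation}
\end{enumerate}
\end{theorem}

We index the invariant factors in decreasing order.
Thus $s_{i+1}$ divides $s_i$, and $s_1\cdots s_N=|\det K|$.
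The expression~\eqref{eq:opa} for the fractional part of $K^{-1}$ is the outer product adjoint formula of~\cite{sto15}.
If $KV=U\diag(s_1,\dots,s_N)$ with $U$ and $V$ unimodular, one may take for $v_i$ the $i$th column of $V$ and for $w_i^T$ the $i$th row of $U^{-1}$, both reduced modulo $s_i$.

\section{Compressing Schur Complements}
\label{sec:compress}

We begin with an example of a front whose explicit form is wasteful.

\begin{example}
Take a path on $m$ vertices, with diagonal entries $3$ and off-diagonal entries $1$.
Its determinant satisfies $f_m=3f_{m-1}-f_{m-2}$, so $f_m$ has $\Theta(m)$ bits and is coprime to $f_{m-1}$.
Join one end of the path to $\tau$ further vertices by entries equal to $1$.
Eliminating the path subtracts $f_{m-1}/f_m$ from each of the $\tau^2$ remaining integer entries, and the result occupies $\Omega(m\tau^2)$ bits.
Yet every minor of the result, whatever its order, becomes an integer when multiplied by the single number $f_m$.
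\end{example}

In this example the update has rank one.
In general it has full rank, and only the property of the minors persists.
We show that this property suffices.

\subsection{Integer Realizations}

\begin{definition}[Realization]
A \emph{realization} of a symmetric rational matrix $S$ is a square integer matrix
\[
M=\begin{bmatrix}H&B\\ C&E\end{bmatrix},\qquad \det H\ne0,\qquad
E-CH^{-1}B=\begin{bmatrix}S&0\\0&S\end{bmatrix}.
\]
We call $H$ the \emph{hidden block}, and we set $\delta(M)=|\det H|$.
The \emph{weight} of $M$ is $\wt(M)=\delta(M)\,\mu(S)^2$.
\end{definition}

The matrix $M$ need not be symmetric, and $H$ may be empty.
We keep two copies of $S$ so that we can shift $S$ by $\sqrt{-1}$ without leaving the integers.
Since a nonzero minor of $\diag(S,S)$ is a product of two minors of $S$, we have $\mu(\diag(S,S))=\mu(S)^2$.

The steps of multifrontal elimination are immediate on realizations.

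\begin{lemma}
\label{lem:ops}
Let $M$, $M_1$, and $M_2$ realize $S$, $S_1$, and $S_2$.
The following operations take time softly linear in the size of the matrices involved.
\begin{enumerate}
\item[(a)] \textup{(Restriction and padding)} We can realize a principal submatrix of $S$, or $S$ with zero rows and columns added. The value of $\delta$ is unchanged and the weight does not increase.
\item[(b)] \textup{(Elimination)} If $S[J]$ is nonsingular, a symmetric permutation of $M$ realizes $S/J$. The value of $\delta$ is multiplied by $(\det S[J])^2$ and the weight does not increase.
\item[(c)] \textup{(Assembly)} If $S_1$ and $S_2$ have the same index set, we can realize $S_1+S_2$. The orders of the hidden blocks add, the values of $\delta$ multiply, and the entries grow by at most one bit.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), delete both copies of each unwanted index, or insert zero rows and columns.
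For (b), move both copies of $J$ into the hidden block.
The quotient formula identifies the new Schur complement, and~\eqref{eq:minors} bounds the weight.
For (c), take
\[
\begin{bmatrix}H_1&0&B_1\\0&H_2&B_2\\C_1&C_2&E_1+E_2\end{bmatrix}
\]
with hidden block $\diag(H_1,H_2)$.
\end{proof}

\subsection{Realizing a Rank-One Fraction}

A term $vw^T/\sigma$ of~\eqref{eq:opa} may involve very long integers.
The next lemma replaces it, modulo integer matrices, by a product of matrices with short entries.
The matrix $H_\sigma$ plays the role of the companion matrix of a polynomial.

\begin{lemma}
\label{lem:digits}
Let $\beta\ge2$ be a power of two, let $1\le\sigma<\beta^d$ be an integer, where $d\le\beta$, and let $v,w\in\{0,\dots,\sigma-1\}^k$.
In $\tO(kd\log\beta)$ bit operations we can compute $H_\sigma\in\Z^{d\times d}$, $B_\sigma\in\Z^{d\times k}$, and $C_\sigma\in\Z^{k\times d}$ such that
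\begin{enumerate}
\item[(a)] $|\det H_\sigma|=\sigma$;
\item[(b)] the entries of $H_\sigma$ and $C_\sigma$ are at most $\beta$ in absolute value, and those of $B_\sigma$ at most $d\beta$;
\item[(c)] the entries of $H_\sigma^{-1}B_\sigma$ lie in $[0,1)$;
\item[(d)] $C_\sigma H_\sigma^{-1}B_\sigma-vw^T/\sigma$ is an integer matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma=\sum_{j=0}^{d-1}a_j\beta^j$ with $0\le a_j<\beta$, and set
\[
H_\sigma=\begin{bmatrix}
\beta&-1&&\\
&\ddots&\ddots&\\
&&\beta&-1\\
a_0&\cdots&a_{d-2}&a_{d-1}
\end{bmatrix}.
\]
For $d=1$ this means $H_\sigma=[\sigma]$.
We have $H_\sigma(1,\beta,\dots,\beta^{d-1})^T=(0,\dots,0,\sigma)^T$.
Replacing the first column of $H_\sigma$ by this combination of columns preserves the determinant, and expansion along that column gives (a).

Fix an entry $y$ of $w$.
Let $x_j\in[0,1)$ be the fractional part of $\beta^jy/\sigma$, and let $x=(x_0,\dots,x_{d-1})^T$.
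The numbers $q_j=\beta x_j-x_{j+1}$ are the digits of $y/\sigma$ in base $\beta$, so they are integers in $[0,\beta)$.
The number $z=\sum_{j<d}a_jx_j$ lies in $[0,d\beta)$.
It is an integer, because it is congruent modulo $1$ to $\sum_j a_j\beta^jy/\sigma=y$.
We define the column of $B_\sigma$ that corresponds to $y$ to be
\[
H_\sigma x=(q_0,\dots,q_{d-2},z)^T.
\]
This gives (c).
For an entry $u=\sum_{j<d}u_j\beta^j$ of $v$, we define the corresponding row of $C_\sigma$ to be its digit vector $(u_0,\dots,u_{d-1})$.
Now (b) holds, and $\sum_ju_jx_j\equiv uy/\sigma\pmod 1$ gives (d).

It remains to compute $B_\sigma$ without forming the long fractions $x_j$.
One division yields $\lfloor\beta^{d+1}y/\sigma\rfloor$, whose digits are $q_0,\dots,q_d$.
Since $x_j=q_j/\beta+q_{j+1}/\beta^2+x_{j+2}/\beta^2$, we have
\[
0\le z-\sum_{j<d}a_j\Big(\frac{q_j}{\beta}+\frac{q_{j+1}}{\beta^2}\Big)<\frac d\beta\le1 .
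\]
Hence $z$ is the ceiling of the displayed sum.
Each column of $B_\sigma$ therefore costs $\tO(d\log\beta)$.
The matrix $H_\sigma$ is specified by its $O(d)$ nonzero entries.
\end{proof}

\begin{example}
We use $\beta=10$ for legibility.
For $\sigma=23$, $v=17$, and $w=5$, we get $x=(5/23,\,4/23)^T$ and
\[
\begin{bmatrix}7&1\end{bmatrix}
\begin{bmatrix}10&-1\\3&2\end{bmatrix}^{-1}
\begin{bmatrix}2\\1\end{bmatrix}=\frac{39}{23}=\frac{17\cdot5}{23}-2 .
\]
\end{example}

\subsection{Compression Algorithm}

Two issues prevent a direct application of Lemma~\ref{lem:digits} to the terms of $H^{-1}$.
First, the lemma controls only fractional parts, while the integer part of $S$ can be just as long.
We therefore compress the inverse of $S+\sqrt{-1}\,I$, which has norm at most one, and invert again at the end.
Second, the number of terms in~\eqref{eq:opa} equals the order of the matrix, which is the quantity we want to reduce.
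But the $k$th invariant factor is short, and multiplying by it makes all terms after the first $k$ integral.
Algorithm~\ref{alg:compress} combines these observations.

\begin{algorithm}[ht]
\caption{$M'=$ Compress$(M,\kappa)$}
\label{alg:compress}
\begin{algorithmic}[1]
\Require $M$ realizes a symmetric matrix $S$ of order at most $\kappa$, where $\kappa\ge1$.
\Ensure $M'$ realizes $S$ and satisfies the bounds of Theorem~\ref{thm:compress}.
\State Pad $S$ with zeros to order $\kappa$. Let $k=2\kappa$ and $G=\left[\begin{smallmatrix}0&I_\kappa\\-I_\kappa&0\end{smallmatrix}\right]$.
\State Let $K=M+\diag(0,G)$. Compute $s_i,v_i,w_i$ for $K$ by Theorem~\ref{thm:known}(c).\label{li:opa}
\State Let $s=s_k$. For $i\le k$, let $\sigma_i=s_i/s$, and let $\bar v_i,\bar w_i$ be the last $k$ entries of $v_i,w_i$, reduced modulo $\sigma_i$.\label{li:reduce}
\State Let $\beta=2^b$, where $b=\lceil(\log|\det K|)/k\rceil+\lceil\log 2k\rceil$.
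\State For $i\le k$, apply Lemma~\ref{lem:digits} to $\sigma_i,\bar v_i,\bar w_i$ with $d_i=\lfloor\log_\beta\sigma_i\rfloor+1$, obtaining $H_i,B_i,C_i$.\label{li:digits}
\State Let $\hat H=\diag(H_1,\dots,H_k)$, $\hat B=[B_1^T\ \cdots\ B_k^T]^T$, and $\hat C=[C_1\ \cdots\ C_k]$.
\State Compute $\hat E=sY-\hat C\hat H^{-1}\hat B$ by Chinese remaindering, where $Y$ denotes the trailing $k\times k$ block of $K^{-1}$.\label{li:crt}
\State Let $M'=\begin{bmatrix}\hat H&\hat B&0\\-\hat C&\hat E&sI_k\\0&-I_k&-G\end{bmatrix}$, with hidden block $H'=\begin{bmatrix}\hat H&\hat B\\-\hat C&\hat E\end{bmatrix}$.
\State Remove the padding from $M'$ and return the result.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:compress}
Let $M$ be a realization of $S$ that has order $N$, $\lambda$-bit entries, and weight at most $2^h$.
Let $\kappa\ge1$ be at least the order of $S$.
Algorithm~\ref{alg:compress} returns a realization $M'$ of $S$ such that
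\begin{enumerate}
\item[(a)] its hidden block has order at most $6\kappa$;
\item[(b)] its entries have $O(h/\kappa+\log2\kappa)$ bits;
\item[(c)] $\delta(M')$ divides $\delta(M)$, so that $\wt(M')\le\wt(M)$.
\end{enumerate}
The expected cost is $\tO\big((N+\kappa)^\omega(\lambda+h/\kappa)\big)$ bit operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ops}(a), we may assume that $S$ has order $\kappa$.
After this padding, $M$ has order at most $N+2\kappa$.

\emph{The shifted inverse.}
Let $X=\diag(S,S)$.
The matrix $X$ is symmetric and commutes with $G$, while $G^T=-G$ and $G^TG=I$.
Hence $(X+G)^T(X+G)=X^2+I$, so $X+G$ is nonsingular and its inverse has spectral norm at most one.
Since $X+G$ is the Schur complement of $H$ in $K$, the matrix $K$ is nonsingular, and
\begin{equation}
\det K=\det H\cdot\det(X+G),\qquad Y=(X+G)^{-1},\qquad \|Y\|_2\le1 .
\label{eq:shift}
\end{equation}
Further, $\det(I+G^{-1}X)$ is the sum of the $2^k$ principal minors of $G^{-1}X$.
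Each of them is a minor of $X$ up to sign, because $G$ is a signed permutation matrix.
Therefore
\[
|\det K|\le\delta(M)\,2^k\mu(S)^2\le2^{h+k},
\]
and $b=O(h/\kappa+\log2\kappa)$.

\emph{Sizes.}
We have $s^k\sigma_1\cdots\sigma_k=s_1\cdots s_k\le|\det K|\le\beta^k$.
It follows that $s\le\beta$ and
\[
\sum_{i\le k}d_i\le k+\log_\beta(\sigma_1\cdots\sigma_k)\le2k\le\beta .
\]
So Lemma~\ref{lem:digits} applies, and $H'$ has order at most $3k=6\kappa$.
This is (a).

Multiply~\eqref{eq:opa} by $s$.
The terms with $i>k$ become integral, since $s_i$ divides $s$.
Taking the trailing block and applying Lemma~\ref{lem:digits}(d) gives
\[
sY\equiv\sum_{i\le k}\frac{\bar v_i\bar w_i^T}{\sigma_i}\equiv\hat C\hat H^{-1}\hat B\pmod{\Z^{k\times k}} .
\]
Thus $\hat E$ is an integer matrix.
By~\eqref{eq:shift}, the entries of $sY$ are at most $\beta$ in absolute value.
By Lemma~\ref{lem:digits}(b,c), those of $\hat C\hat H^{-1}\hat B$ are at most $2k\beta$.
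So the entries of $\hat E$, and all other entries of $M'$, are at most $3k\beta$ in absolute value.
This is (b).

\emph{Correctness.}
The Schur complement of $\hat H$ in $H'$ is $\hat E+\hat C\hat H^{-1}\hat B=sY$.
Hence $H'$ is nonsingular, and the trailing $k\times k$ block of its inverse is $(sY)^{-1}$.
The Schur complement of $H'$ in $M'$ is therefore
\[
-G+(sY)^{-1}s=-G+(X+G)=X,
\]
so $M'$ realizes $S$.
By Lemma~\ref{lem:digits}(a) and~\eqref{eq:shift},
\[
\delta(M')=\sigma_1\cdots\sigma_k\,s^k\,|\det Y|=\frac{s_1\cdots s_k}{|\det(X+G)|},
\qquad
\delta(M)=\frac{|\det K|}{|\det(X+G)|}.
\]
The ratio $\delta(M)/\delta(M')$ is the integer $\prod_{i>k}s_i$.
This is (c).

\emph{Cost.}
Line~\ref{li:opa} costs $\tO((N+\kappa)^\omega\lambda)$.
Lines~\ref{li:reduce}--\ref{li:digits} cost $\tO(k^2b)$.
In line~\ref{li:crt} we need primes that do not divide $\det K$ and whose product exceeds $6k\beta$.
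At most $h+k$ primes divide $\det K$.
So $O(b)$ suitable primes occur among the first $O(h+k+b)$, and they can be found in $\tO(h+k+b)$ operations.
Both $K$ and $\hat H$ are invertible modulo these primes, since $\det\hat H$ divides $\det K$.
For each prime, two inversions and two products give the residue of $\hat E$.
Including the reductions and the reconstruction, line~\ref{li:crt} costs $\tO((N+\kappa)^\omega(\lambda+b))$.
\end{proof}

The bound in (b) does not depend on $\lambda$, and by (c) the weight does not grow.
Compression can therefore be repeated at every level of a recursion without any accumulation of losses.

\section{Dense Elimination on Realizations}
\label{sec:dense}

We now eliminate a dense front that is available only through a realization.
The choice of pivots can be made modulo a small prime and then certified.

\begin{lemma}
\label{lem:choose}
Let $M$ be a realization of $S$ of order $N$ with $\lambda$-bit entries.
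In expected $\tO(N^\omega\lambda)$ bit operations we can find the index sets of a complete pivot sequence of $S$.
At the same cost we can find the indices of a row basis of any given submatrix $S[R,C]$.
\end{lemma}

\begin{proof}
Let $\tilde M$ be the submatrix of $M$ on the hidden indices together with the first copies of the rows $R$ and the columns $C$.
By~\eqref{eq:rank}, the rank $r$ of $S[R,C]$ is the rank of $\tilde M$ minus the order of $H$.
We compute it by Theorem~\ref{thm:known}(b).

Call an odd prime $p$ \emph{good} if $H$ is invertible modulo $p$ and $S[R,C]$ has rank $r$ modulo $p$.
An odd prime that is not good divides $\det H$ or a fixed nonzero minor of $\tilde M$ of maximal order.
By Hadamard's inequality there are $O(N(\lambda+\log N))$ such primes.
So a prime drawn at random from the first $O(N(\lambda+\log N))$ odd primes, with a suitable constant, is good with probability at least $1/2$.
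Testing it and computing $S$ modulo $p$ takes $\tO(N^2\lambda+N^\omega)$ operations.

For a good prime, a row basis modulo $p$ consists of $r$ rows that are also independent over $\Q$, so it is a row basis over $\Q$.
Now let $R$ and $C$ be the full index set, and compute a complete pivot sequence modulo a good prime.
The minors that it requires to be nonzero are nonzero over $\Q$, and its total size is $r=\rank S$.
So it is a complete pivot sequence over $\Q$.
\end{proof}

Algorithm~\ref{alg:dense} obtains the exact values of the pivots by recursive halving.
At each level, the order of the realizations halves and the length of their entries doubles.

\begin{algorithm}[ht]
\caption{$[\Delta_1,\dots,\Delta_q]=$ Pivots$(M,(Q_1,\dots,Q_q),j)$}
\label{alg:dense}
\begin{algorithmic}[1]
\Require $M$ realizes $S$. The sets $Q_1,\dots,Q_q$ form a pivot sequence that covers all indices of $S$, and $1\le q\le2^j$.
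\Ensure $\Delta_1,\dots,\Delta_q$ are its pivots, with entries in lowest terms.
\If{$j=0$}
\State Evaluate $S$ from $M$ and return it.
\EndIf
\State Let $a=\min(q,2^{j-1})$ and $J=Q_1\cup\dots\cup Q_a$.
\State Form realizations $M_1$ of $S[J]$ and $M_2$ of $S/J$ by Lemma~\ref{lem:ops}.
\State $[\Delta_1,\dots,\Delta_a]=$ Pivots$(\text{Compress}(M_1,2^j),(Q_1,\dots,Q_a),j-1)$
\If{$a<q$}
\State $[\Delta_{a+1},\dots,\Delta_q]=$ Pivots$(\text{Compress}(M_2,2^j),(Q_{a+1},\dots,Q_q),j-1)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:dense}
Let $M$ be a realization of $S$ that has order $N$, $\lambda$-bit entries, and weight at most $2^h$.
A complete pivot sequence of $S$ and its exact pivots can be computed in expected $\tO(N^\omega\lambda+N^{\omega-1}h)$ bit operations.
\end{theorem}

\begin{proof}
Find a complete pivot sequence by Lemma~\ref{lem:choose}.
If it is nonempty, restrict $S$ to its indices and run Algorithm~\ref{alg:dense} with $j=j_0=\lceil\log N\rceil$.
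In each call, $S[J]$ and $S/J$ consist of at most $2^{j-1}$ blocks each.
So they have order at most $2^j$, as Compress requires.
By the quotient formula, the returned matrices are the pivots.

By Lemma~\ref{lem:ops} and Theorem~\ref{thm:compress}(c), every realization that arises has weight at most $2^h$.
The top call costs $\tO(N^\omega(\lambda+h/N))$, excluding its recursive calls.
A call with $j<j_0$ receives a realization of order $O(2^j)$ with entries of $O(h/2^j+j+1)$ bits.
It therefore costs $\tO(2^{j(\omega-1)}h+2^{j\omega})$, and this includes the case $j=0$.
There are at most $2^{j_0-j}$ calls with parameter $j$.
Since $\omega>2$, their total cost is $\tO(N^{\omega-1}h+N^\omega)$ for each $j$.
\end{proof}

\section{Sparse Elimination}
\label{sec:sparse}

Let $A$ be a symmetric $n\times n$ matrix of $\ell$-bit integers, given by its nonzero entries.
Its graph has an edge for each nonzero off-diagonal entry.
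A tree decomposition of this graph assigns a bag $\bag_t$ of vertices to each node $t$ of a tree.
The bags containing any one vertex form a nonempty subtree, and every edge lies within some bag.
The width is the largest bag size minus one.
Throughout, a given decomposition of width $\tau$ is understood to have $O(n)$ bags and $1\le\tau\le n$.

\subsection{Tree Decomposition Forms}

We use the normal form of~\cite[Section~5.1]{sol}, which rests on~\cite{gosset,bh,cip}.
We recall the construction in order to bound its cost.

\begin{proposition}
\label{prop:td}
A tree decomposition of width $\tau$ can be converted in $\tO(n\tau)$ time into a rooted binary decomposition with $O(n/\tau)$ bags, bag size $O(\tau)$, and height $O(\log n)$.
\end{proposition}

\begin{proof}
Root the tree and make it binary by duplicating bags.
Give each node a load of one plus the number of vertices for which it has the highest bag.
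The total load is $O(n)$, and each node has load at most $\tau+2$.
Working upward, cut off a connected piece whenever its load reaches $\tau$.
This gives $O(n/\tau)$ pieces of load $O(\tau)$.
A vertex that occurs in a piece either lies in the top bag of the piece or has its highest bag in the piece.
So merging each piece into one bag gives bags of size $O(\tau)$.
Finally, the balancing procedure of~\cite{bh,cip} turns a decomposition with $m$ bags of size $O(\tau)$ into a binary one with $O(m)$ bags of size $O(\tau)$ and logarithmic height, in time $\tO(m\tau)$.
\end{proof}

Fix such a decomposition.
For a node $t$ other than the root, let $\Gamma_t$ be the intersection of $\bag_t$ with the bag of its parent.
For the root, $\Gamma_t$ is a prescribed subset of its bag, which is empty except in Corollary~\ref{cor:solve}.
Let $\Omega_t$ be the union of the sets $\bag_u\setminus\Gamma_u$ over all nodes $u$ in the subtree of $t$.
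We use three standard consequences of the definition of a tree decomposition.
\begin{itemize}
\item Every neighbor of a vertex of $\Omega_t$ lies in $\Omega_t\cup\Gamma_t$.
\item If neither of $t$ and $t'$ is a descendant of the other, then $\Omega_t$ and $\Omega_{t'}$ are disjoint, and no edge joins them.
\item The set $\Omega_t\cup\Gamma_t$ is the disjoint union of $\bag_t$ and the sets $\Omega_u$ for the children $u$ of $t$.
\end{itemize}
Let $A_t$ be $A[\Omega_t\cup\Gamma_t]$ with the block $\Gamma_t\times\Gamma_t$ set to zero.
Extending each summand by zeros, we have
\begin{equation}
A_t=A_t[\bag_t]+\sum_{u\text{ child of }t}A_u .
\label{eq:assemble}
\end{equation}

\subsection{Elimination with Peeling}

We follow the scheme of~\cite{sol}, in a simplified form; see also~\cite{fht}.
At each bag we eliminate a maximal nonsingular principal block among the fully summed indices.
What remains is a saddle-point matrix.
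We delay a basis of its constraint rows to the parent, and we \emph{peel} the other constraint rows, that is, we delete them together with their columns.

Algorithm~\ref{alg:sparse} thus divides $\Omega_t$ into eliminated vertices $J_t$, delayed vertices $Z_t$, and peeled vertices.
It passes to the parent a realization of the update matrix
\[
S_t=A_t[J_t\cup Z_t\cup\Gamma_t]\,/\,J_t .
\]
We fix $\kappa=\Theta(\tau)$ to be at least twice the largest bag size.

\begin{algorithm}[ht]
\caption{$[J_t,Z_t,M_t]=$ Exact-tree-LDL$(t)$}
\label{alg:sparse}
\begin{algorithmic}[1]
\Require $t$ is a node of the decomposition of Proposition~\ref{prop:td}.
\Ensure $M_t$ realizes $S_t$. A pivot sequence covering $J_t$ and its exact pivots have been output.
\State For each child $u$ of $t$, let $[J_u,Z_u,M_u]=$ Exact-tree-LDL$(u)$.
\State Let $J^\circ=\bigcup_uJ_u$ and $I=(\bag_t\setminus\Gamma_t)\cup\bigcup_uZ_u$.
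\State Assemble a realization of the front $F=A_t[\bag_t]+\sum_uS_u$, indexed by $I\cup\Gamma_t$. The integer summand $A_t[\bag_t]$ is realized with an empty hidden block.\label{li:front}
\State Output a complete pivot sequence of $F[I]$ and its pivots, using Theorem~\ref{thm:dense}. Let $J\subseteq I$ be the union of its index sets.\label{li:piv}
\State Form a realization of $F'=F/J$.
\State Choose $Z_t\subseteq I\setminus J$ to index a row basis of $F'[I\setminus J,\Gamma_t]$, using Lemma~\ref{lem:choose}.
\State Restrict to a realization $M$ of $F'[Z_t\cup\Gamma_t]$. \Comment{peels $I\setminus(J\cup Z_t)$}
\State Return $J_t=J^\circ\cup J$, $Z_t$, and $M_t=\text{Compress}(M,\kappa)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:inv}
For every node $t$, the following hold.
\begin{enumerate}
\item[(a)] The matrices $A[J^\circ]$ and $A[J_t]$ are nonsingular, $F=A_t[J^\circ\cup I\cup\Gamma_t]/J^\circ$, and $M_t$ realizes $S_t$.
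\item[(b)] $|Z_t|\le|\Gamma_t|$.
\item[(c)] Every row of $A$ indexed by $\Omega_t$ is a linear combination of the rows indexed by $J_t\cup Z_t$.
\item[(d)] The realization of $F$ has $\delta\le(\det A[J^\circ])^2$, and $\delta(M_t)\le(\det A[J_t])^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the tree; at a leaf, all unions and sums over children are empty.
Statement (b) holds because $Z_t$ indexes independent rows of a matrix with $|\Gamma_t|$ columns.
In particular $|Z_t\cup\Gamma_t|\le\kappa$, so the call to Compress is valid.

No edge joins the sets $\Omega_u$ of different children.
So $A[J^\circ]$ is block diagonal, with the nonsingular blocks $A[J_u]$.
In~\eqref{eq:assemble}, the rows and columns indexed by $J_u$ are nonzero only in the summand $A_u$.
Restricting to the set $W=J^\circ\cup I\cup\Gamma_t$ and eliminating $J^\circ$ therefore replaces each $A_u$ by $S_u$.
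This shows that $F=A_t[W]/J^\circ$.
It follows that
\begin{equation}
\det A[J_t]=\det A[J^\circ]\cdot\det F[J]\neq0,
\qquad F'=A_t[W]/J_t ,
\label{eq:step}
\end{equation}
and so $F'[Z_t\cup\Gamma_t]=S_t$.
This proves (a).

Since $|J|=\rank F[I]$, the block $F'[I\setminus J]$ is zero by~\eqref{eq:rank}.
Hence each row of $F'$ indexed by $I\setminus J$ is a combination of the rows of $F'$ indexed by $Z_t$.
By~\eqref{eq:step}, each row of $A_t[W]$ indexed by $J^\circ\cup I$ is then a combination of its rows indexed by $J_t\cup Z_t$.
All of these rows are indexed by $\Omega_t$, where $A_t$ agrees with $A$.
So we have linear relations among rows of $A$ that hold on the columns $W$.
They hold on the columns outside $\Omega_t\cup\Gamma_t$, where the rows vanish.
Any remaining column lies in $\Omega_u$ for a child $u$.
By induction and symmetry, that column of $A$ is a combination of the columns $J_u\cup Z_u\subseteq W$, so the relations hold there too.
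Finally, the rows of $\Omega_t$ outside $J^\circ\cup I$ are, by induction, combinations of rows in $J^\circ\cup I$.
This proves (c).

By Lemma~\ref{lem:ops}(a,c), the realization of $F$ has
\[
\delta=\prod_u\delta(M_u)\le\prod_u(\det A[J_u])^2=(\det A[J^\circ])^2 .
\]
Eliminating $J$ multiplies $\delta$ by $(\det F[J])^2$, while restriction and compression do not increase it.
With~\eqref{eq:step}, this proves (d).
\end{proof}

\subsection{Bit Complexity}

\begin{lemma}
\label{lem:cost}
Algorithm~\ref{alg:sparse}, called at the root, takes expected $\tO(n\tau^{\omega-1}\ell)$ bit operations.
The pivots that it outputs have $\tO(n\tau\ell)$ bits in total.
The realization that it returns has order $O(\tau)$ and entries of $\tO(n\ell/\tau)$ bits.
\end{lemma}

\begin{proof}
Let $m_t=|\Omega_t\cup\Gamma_t|$ and $h_t=m_t(2\ell+\lceil\log n\rceil)$.
Hadamard's inequality gives $\mu(A_t)^2\le2^{h_t}$.
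By Lemma~\ref{lem:inv}(a,d) and~\eqref{eq:minors}, the realization of $F$ in line~\ref{li:front} has weight at most
\[
\big(|\det A[J^\circ]|\;\mu(F)\big)^2\le\mu(A_t)^2\le2^{h_t}.
\]
By Lemma~\ref{lem:ops}(a,b), the same bound holds for the realizations derived from it at $t$.
By Theorem~\ref{thm:compress}, $M_t$ has order $O(\tau)$ and entries of $O(h_t/\tau+\log2\tau)$ bits.
At the root, this is the last claim.

A node has at most two children, and $h_u\le h_t$ for each of them.
So the realization of $F$ has order $O(\tau)$ and entries of $O(h_t/\tau+\log2\tau+\ell)$ bits.
By Theorem~\ref{thm:compress}, Lemma~\ref{lem:choose}, and Theorem~\ref{thm:dense}, the expected work at $t$ is
\[
\tO(\tau^{\omega-1}h_t+\tau^\omega\ell)=\tO\big((m_t+\tau)\,\tau^{\omega-1}\ell\big),
\]
whatever random choices were made earlier.
The sets $\Omega_t$ at one depth are disjoint, the height is $O(\log n)$, and there are $O(n/\tau)$ nodes.
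Hence $\sum_t(m_t+\tau)=O(n\log n)$, which gives the cost.

Line~\ref{li:piv} outputs $O(\tau)$ pivots at $t$.
Their entries are ratios of minors of $A_t$, so each has $O(h_t)$ bits in lowest terms.
The total is $O(\tau\sum_th_t)=\tO(n\tau\ell)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $A$ be a symmetric $n\times n$ matrix of $\ell$-bit integers, given with a tree decomposition of its graph of width $\tau$.
A Las Vegas algorithm computes the permutation $P$ and the exact block diagonal factor $D$ of a reduced factorization $P^TAP=LDL^T$ over $\Q$ in expected
\[
\tO(n\tau^{\omega-1}\ell)
\]
bit operations.
Within the same bound, it computes the rank, the inertia, and the determinant of $A$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:td}, and run Algorithm~\ref{alg:sparse} at the root $r$ with $\Gamma_r=\emptyset$.
Then $\Omega_r$ contains every vertex, and $Z_r=\emptyset$ by Lemma~\ref{lem:inv}(b).
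By Lemma~\ref{lem:inv}(a,c), $A[J_r]$ is nonsingular and the rows $J_r$ span the row space of $A$.
So $|J_r|=\rank A$.

We claim that the index sets, in the order of output, form a pivot sequence of $A$ with the stated pivots.
Consider a set $Q$ output at node $t$.
By Lemma~\ref{lem:inv}(a) and the quotient formula, its pivot is the block $Q\times Q$ that results from eliminating in $A$ the set $J^\circ$ and the earlier sets of $t$.
Every other set output before $Q$ lies in $\Omega_{t'}$ for a node $t'$ that is neither an ancestor nor a descendant of $t$.
No edge joins such sets to $\Omega_t$, so eliminating them as well does not change the block $Q\times Q$.
This proves the claim.
The sequence covers $J_r$, so it is complete and determines $P$ and $D$.

Lemma~\ref{lem:cost} bounds the cost.
The inertia is read from the blocks of $D$.
If $|J_r|<n$, the determinant is zero.
Otherwise it is the product of the determinants of the pivots, which a balanced product tree evaluates in $\tO(n\tau\ell)$ operations.
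\end{proof}

\subsection{Unsymmetric Determinants and Linear Systems}

For a general square matrix $A$, we use the embedding
\[
A^{\mathrm s}=\begin{bmatrix}0&A^T\\A&0\end{bmatrix},
\]
as in~\cite{sol}.
Its graph is the bipartite graph of $A$.
A decomposition of width $\tau$ for the symmetrized nonzero pattern of $A$ gives one of width $2\tau+1$ for the bipartite graph, so either may be supplied below.

\begin{corollary}
\label{cor:det}
Let $A$ be an $n\times n$ matrix of $\ell$-bit integers, given with a tree decomposition of its bipartite graph of width $\tau$.
Then $\det A$ can be computed in expected $\tO(n\tau^{\omega-1}\ell)$ bit operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $A^{\mathrm s}$.
If the rank is less than $2n$, then $\det A=0$.
Suppose that it equals $2n$.
A nonsingular principal block of $A^{\mathrm s}$ of order at most two pairs a row $i$ of $A$ with a column $j$, and is anti-diagonal with entries $a_{ij}$.
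Eliminating it gives the embedding of the Schur complement of $a_{ij}$ in $A$.
By induction, the pivot sequence pairs each row $i$ with a column $\pi(i)$, and the off-diagonal entries of the pivots are the pivots of Gaussian elimination on $A$ at these positions.
Their product, times the sign of $\pi$, is $\det A$.
\end{proof}

\begin{corollary}
\label{cor:solve}
In the setting of Corollary~\ref{cor:det}, let $A$ be nonsingular and let $b$ be a vector of $\ell$-bit integers.
Any $\tau$ prescribed entries of $A^{-1}b$ can be computed exactly in expected $\tO(n\tau^{\omega-1}\ell)$ bit operations, and the whole vector in expected $\tO(n^2\tau^{\omega-2}\ell)$.
\end{corollary}

\begin{proof}
The solution of the system with matrix $A^{\mathrm s}$ and right-hand side $(0,b)$ is $(A^{-1}b,0)$.
So we may assume that $A$ is symmetric and that we have a decomposition of its graph.
Let the columns of $R$ be the unit vectors of the prescribed indices, followed by $b$, and consider
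\[
\begin{bmatrix}A&R\\R^T&0\end{bmatrix}.
\]
Apply Proposition~\ref{prop:td} to the decomposition for $A$, add the $\tau+1$ new vertices to every bag, and let $\Gamma_r$ consist of these vertices.
Run Algorithm~\ref{alg:sparse} on the bordered matrix.

Its first $n$ rows are independent, so no vertex is peeled, by Lemma~\ref{lem:inv}(c).
At the root, $F[I]=A/J^\circ$ is then nonsingular, so $J=I$.
Hence the algorithm returns a realization $\left[\begin{smallmatrix}H&B\\C&E\end{smallmatrix}\right]$ of $-R^TA^{-1}R$.
The last column of this matrix contains the required entries, with their signs reversed.
If the unit vector $e$ selects a copy of that column, then the solution of
\[
\begin{bmatrix}H&0\\C&I\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}Be\\Ee\end{bmatrix}
\]
has $z=(E-CH^{-1}B)e$.
By Lemma~\ref{lem:cost}, this system has order $O(\tau)$ and entries of $\tO(n\ell/\tau)$ bits.
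Theorem~\ref{thm:known}(a) solves it within the stated bound.
Repeating the procedure $O(n/\tau)$ times gives the whole vector.
\end{proof}

\section{Planar Graphs, Grids, and Recurrences}
\label{sec:apps}

\begin{theorem}
\label{thm:planar}
Let $A$ be an $n\times n$ matrix of $\ell$-bit integers whose symmetrized nonzero pattern is a planar graph.
The determinant of $A$, and its inertia if $A$ is symmetric, can be computed in expected $\tO(n^{(\omega+1)/2}\ell)$ bit operations.
If the pattern is instead contained in a given $n^{1/3}\times n^{1/3}\times n^{1/3}$ grid, the expected cost is $\tO(n^{(2\omega+1)/3}\ell)$.
\end{theorem}

\begin{proof}
For a planar graph, a nested dissection with separators of square-root size can be found in $\tO(n)$ time~\cite{lrt}.
Let each bag consist of a separator, or a leaf part, together with all separators above it.
The separator bounds decrease geometrically, so this is a tree decomposition of width $O(\sqrt n)$.
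Writing it down takes $\tO(n^{3/2})$ time.
For the grid, the lexicographic order has bandwidth $n^{2/3}$, which gives a path decomposition of that width.
Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:det}.
\end{proof}

The two exponents are less than $1.686$ and $1.915$.
The planar bound is subquadratic for every $\omega<3$.

\begin{corollary}
Each of the following can be computed exactly in expected $\tO(n^{(\omega+1)/2})$ bit operations, and hence in expected $O(n^{1.686})$:
\begin{enumerate}
\item[(a)] the number of spanning trees of a simple planar graph on $n$ vertices;
\item[(b)] the number of perfect matchings of such a graph;
\item[(c)] the numbers of its adjacency or Laplacian eigenvalues below, at, and above a given rational number $p/q$, where $p$ and $q>0$ have $O(\log n)$ bits;
\item[(d)] the determinant and the signature of a knot given by a diagram with $n$ crossings.
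\end{enumerate}
\end{corollary}

\begin{proof}
In each case we apply Theorem~\ref{thm:planar} with $\ell=O(\log n)$.
For (a), the matrix-tree theorem gives the count as the determinant of the Laplacian with one row and column removed.
For (b), the count is the square root of the determinant of the skew-symmetric adjacency matrix of a Kasteleyn orientation~\cite{kasteleyn}, which can be found in $\tO(n)$ time.
For (c), we compute the inertia of $qA-pI$, where $A$ is the adjacency or Laplacian matrix.
For (d), we use the Goeritz matrix of a checkerboard coloring of the diagram.
It is symmetric, its order and entries are $O(n)$, and its graph is planar.
The absolute value of its determinant is the determinant of the knot.
By the theorem of Gordon and Litherland~\cite{gl}, its signature differs from that of the knot by a sum of local contributions of the crossings.
\end{proof}

Banded matrices give a further consequence.
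The standard way to evaluate a distant term of a linear recurrence of order $r$ with variable coefficients is binary splitting~\cite{chud}.
It multiplies $n$ companion matrices in a balanced tree, at cost $\tO(nr^\omega\ell)$.

\begin{corollary}
Let $1\le r\le n$.
Define $x_i=0$ for $i\le0$ and
\[
c_{i,0}x_i+c_{i,1}x_{i-1}+\dots+c_{i,r}x_{i-r}=b_i,\qquad 1\le i\le n,
\]
where the $c_{i,j}$ and $b_i$ are $\ell$-bit integers and $c_{i,0}\ne0$.
Any $r$ of the terms $x_1,\dots,x_n$ can be computed exactly in expected $\tO(nr^{\omega-1}\ell)$ bit operations.
\end{corollary}

\begin{proof}
The equations form a nonsingular lower triangular system of bandwidth $r$.
Apply Corollary~\ref{cor:solve}.
\end{proof}

Initial values can be imposed through the first $r$ equations.

\section{Conclusion}

For an integer matrix given with a tree decomposition of width $\tau$, we have shown that the determinant, and in the symmetric case the pivots and the inertia, can be computed exactly in expected $\tO(n\tau^{\omega-1}\ell)$ bit operations.
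Up to polylogarithmic factors, this is what elimination would cost if the entries never grew.
The algorithm keeps the structure of multifrontal elimination with peeling and changes only the way in which the fronts are stored.

Several questions remain open.
Our algorithms use randomness in the dense routines of Theorem~\ref{thm:known} and in the choice of primes, and we do not know a deterministic algorithm of the same cost.
We have not tried to minimize the polylogarithmic factors, and we make no claim about practical performance.
For planar graphs, the determinant has $\tO(n)$ bits, while our representation of the top front may have about $n^{3/2}$ bits.
An exponent below $3/2$ would thus require a different representation, even if $\omega=2$.

\end{document}
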